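# Lower Bounds for Constructing G-Invariant Bases Ordered by Invariance Strength

Claude

*Autonomous unpublished manuscript*

## Abstract

Mouli and Ribeiro (2021) extrapolate from a single environment by expanding neuron weights in a basis sorted from most to least invariant. For $m$ groups acting on $\mathbb R^d$, their construction may examine all $2^m$ subsets of groups. We show how far this can be improved. Let $N=d+m$.

For permutation groups, the full basis cannot be found in time $(2-\varepsilon)^m d^{O(1)}$ under the Strong Exponential Time Hypothesis. Its first nonconstant vector cannot be found in time $N^{o(\log N)}$ under the Exponential Time Hypothesis. The second bound is also tight: a randomized algorithm finds the first $j$ vectors in time $4^jN^{O(\log N)}$. The same reduction removes the $(\log\log)^2$ loss in the known lower bound for Global Label Min-Cut.

For rational linear groups that generate a finite group, we find the first $j$ vectors in randomized time $N^{O(j+\log^3N)}$, up to a polynomial in the input length. This last result uses the classification of finite simple groups.

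## 1 Introduction

A learner that sees one environment has little evidence about which transformations preserve the label. Mouli and Ribeiro (2021) propose that it keep as many candidate invariances as the training data allow. Their Theorem 3 and Algorithm 1, which we call the *MR construction*, build the weight subspaces for such a learner. A regularizer then favors the subspaces that are invariant to more groups.

The construction enumerates subsets of groups from largest to smallest. Its authors leave open whether the resulting exponential cost arises in practice. As written, it is slow even for their own sequence groups, the $m=\binom n2$ transpositions of $n\ge3$ positions. Every nonconstant weight vector breaks at least $n-1$ transpositions, so at least $\binom m{n-2}\ge(n/2)^{n-2}$ subsets are visited before one is found. In this example, however, a suitable basis can be written down directly.

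*Can a better algorithm always avoid the enumeration? If not, can it at least find the most invariant neurons?*

**Contributions.** Theorem 1 shows that $2^m$ is essentially optimal for the full basis, under the Strong Exponential Time Hypothesis (SETH). Theorem 2 is the main lower bound. It constructs permutation groups of order two whose first nontrivial level contains $N^{\Omega(\log N)}$ different subspaces. It then shows that computing this level cannot be done in time $N^{o(\log N)}$, under the Exponential Time Hypothesis (ETH).

Theorem 3 matches this bound for permutation groups. It also shows that no *finite* rational linear overgroup makes the first few vectors harder than quasi-polynomial. If the groups are finite but may generate an infinite group, the first vector is already NP-hard.

## 2 Related Work

**Invariant layers and symmetry discovery.** For one group, invariant weights can be computed from generators by linear algebra (Finzi et al., 2021). Mouli and Ribeiro (2022) treat the choice of invariances as a search over causal models. Soleymani et al. (2026) recover the symmetry subgroup of a regression target inside a known finite group. In our problem no target is fixed, and the weights themselves are chosen to maximize invariance.

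**Sparse bases.** When every group is generated by a reflection, the task is to find a sparsest basis of a subspace. Coleman and Pothen (1986) give the greedy characterization of such bases and prove NP-hardness. General reflections generate infinite groups, so this does not settle the case of a finite overgroup.

**Label cuts.** For permutation groups, finding the most invariant nonconstant vector is an instance of *Global Label Min-Cut*, also called hedge connectivity. That problem asks for the fewest edge labels whose deletion disconnects a multigraph with $n$ vertices and $p$ labels.

Ghaffari et al. (2017) solve it in randomized time $n^{O(\log \mathrm{OPT})}$, up to polynomial factors, by extending the contraction method of Karger (1993). See also Chandrasekaran et al. (2018) and Fomin et al. (2025). The strongest earlier lower bound we know excludes time $(np)^{o(\log n/(\log\log n)^2)}$ under ETH (Jaffke et al., 2023). Theorem 2 excludes $(np)^{o(\log n)}$.

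Our algorithm takes random contraction, and the distinction between large and small labels, from this line of work. The new ingredient is Lemma 3, which makes contraction work for linear groups that permute no basis. Theorem 1 adapts the standard covering reduction for label cuts between two terminals (Jha et al., 2002).

**Finite linear groups.** Lemma 2 follows the standard analysis of primitive linear groups, as used by Collins (2008) and Green (2020). We include a proof and claim no novelty for that method.

## 3 Bases Ordered by Invariance Strength

### 3.1 Groups and invariant neurons

Let $\mathcal G_1,\dots,\mathcal G_m$ be finite linear groups on $\mathbb R^d$, given by rational generating matrices. For $M\subseteq[m]$, write $\mathcal G_M=\langle\bigcup_{i\in M}\mathcal G_i\rangle$. We call $\mathcal G_{[m]}$ the *overgroup*. A *permutation group* is a group of permutation matrices.

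The linear neuron $x\mapsto w^\top x+b$ is invariant to $T$ exactly when $T^\top w=w$. After transposing all matrices, the invariant weights are
$$
W_i=\{w:Tw=w\ \text{ for all }T\in\mathcal G_i\},\qquad W_M=\bigcap_{i\in M}W_i,\qquad W_\emptyset=\mathbb R^d .
$$
We call the spaces $W_M$ *flats*. Put $M(w)=\{i:w\in W_i\}$. The *level* of $w$ is $\ell(w)=|M(w)|$, and $w$ *breaks* the remaining groups.

The MR construction defines $\mathcal B_M$ as the orthogonal complement of $\sum_{M'\supsetneq M}W_{M'}$ in $W_M$. It lists the nonzero $\mathcal B_M$ by decreasing $|M|$ until they span $\mathbb R^d$.

### 3.2 The computational task

The listed subspaces can be linearly dependent. To keep our lower bounds independent of output length, we ask only for a basis.

**Definition 1 (Ordered basis).** A basis $w_1,\dots,w_d$ is *ordered* if each $w_t$ has maximum level among the vectors outside $\operatorname{span}(w_1,\dots,w_{t-1})$.

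**Lemma 1.** *All ordered bases have the same levels $\ell_1\ge\dots\ge\ell_d$. Scanning the basis vectors produced by the MR construction, and discarding those that depend on earlier ones, gives an ordered basis.*

ETH states that 3-SAT on $n$ variables cannot be solved in time $2^{o(n)}$. SETH states that for each $\varepsilon>0$ there is a $k$ such that $k$-SAT cannot be solved in time $O((2-\varepsilon)^n)$. We take both hypotheses to cover bounded-error randomized algorithms.

## 4 Lower Bounds for Ordered Bases

Our first result concerns the full basis and the learning principle behind it. Training data *contradict* $M$ if two inputs with different labels lie in the same $\mathcal G_M$-orbit.

**Theorem 1 (Enumerating subsets is essentially optimal).** *Restrict the input to distinct permutation groups of order two. Consider either of the following tasks:*

1. *compute an ordered basis;*
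2. *given two labeled inputs, compute the largest size of a set $M$ that they do not contradict.*

*Under SETH, neither task can be solved in time $(2-\varepsilon)^m d^{O(1)}$ for any $\varepsilon>0$. Under ETH, neither can be solved in time $2^{o(N)}$.*

The second task does not refer to any architecture. Its instances fit the causal model of Mouli and Ribeiro: take their invariant index set $\mathcal I$ to be any uncontradicted set, and take $\mathcal D=\emptyset$. Their normal-subgroup assumption then holds automatically.

The proof in Appendix A.2 uses a vector that may come late in the basis. The next theorem shows that the beginning of the basis is also hard. For permutation groups the constant vector has level $m$, so $\ell_2$ is the highest level of a nonconstant vector.

**Theorem 2 (The first nonconstant neuron has quasi-polynomial cost).** *Both statements below hold for distinct permutation groups of order two.*

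**(a)** *There are arbitrarily large instances on which the MR construction outputs $N^{\Omega(\log N)}$ different nonzero subspaces at level $\ell_2$.*

**(b)** *Under ETH, $\ell_2$ cannot be computed in time $N^{o(\log N)}$. Under the same hypothesis, Global Label Min-Cut cannot be solved in time $(np)^{o(\log n)}$.*

The proof in Appendix A.3 indexes coordinates by $\mathbb F_2^{2k}$. A group tests whether a set of coordinates both has a given period and lies in a given hyperplane. Sets with many periods are large, while sets lying in many hyperplanes are small. The number of tests passed is a product, which is maximized by subspaces of dimension $k$. One neuron therefore encodes $k^2$ free bits in an instance of size $2^{O(k)}$.

Part (a) is unconditional. It shows that dependent vectors must be discarded for the MR neuron to have the stated $d+1$ parameters.

## 5 Ordered Bases for Finite Overgroups

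**Theorem 3 (The first vectors can be found in quasi-polynomial time).** *Suppose the overgroup is finite. A randomized algorithm finds the first $j$ vectors of an ordered basis with probability at least $2/3$. Up to a polynomial in the input length, its running time is*

**(a)** *$4^jN^{O(\log N)}$ for permutation groups;*

**(b)** *$(m+1)^{2j}N^{O(\log^3N)}$ in general.*

The time in (a) is $2^{O(j+\log^2N)}$. Under ETH, Theorem 1 prevents replacing $j$ by $o(j)$, and Theorem 2 prevents replacing $\log^2N$ by $o(\log^2N)$.

Finiteness of the overgroup matters. If $\mathcal G_i$ is generated by the reflection in $a_i^\perp$, then $\ell_1\ge d$ exactly when some $d$ of the vectors $a_i\in\mathbb Q^d$ are linearly dependent. Deciding this is NP-hard (Khachiyan, 1995).

The proof of Theorem 3 rests on two lemmas. The first supplies a substitute for the coordinate axes of a permutation group.

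**Lemma 2 (Short orbits of lines).** *Every finite subgroup of $\mathrm{GL}_d(\mathbb C)$ permutes a set of $\exp(O(\log^2(2d)))$ lines that span $\mathbb C^d$. The implied constant is absolute.*

For a nonzero flat $W$, let
$$
\delta_i(W)=1-\frac{\dim(W\cap W_i)}{\dim W}
$$
be the fraction of its dimension lost by imposing $\mathcal G_i$. The second lemma says that when these losses are small, a single vector satisfies most of the groups.

**Lemma 3 (Small losses give a highly invariant vector).** *Suppose the overgroup is finite. Let $W\neq0$ be a flat, let $U\subseteq\mathbb R^d$ be a subspace with $2\dim U\le\dim W$, and let $S\subseteq[m]$. Then some $w\in W\setminus U$ satisfies*
$$
|\{i\in S:w\notin W_i\}|\le L\sum_{i\in S}\delta_i(W). \tag{1}
$$
*Here $L=4$ for permutation groups, and $L=O(\log^2(2d))$ in general.*

The lines of Lemma 2 appear only in the analysis. The algorithm, given in Appendix A.5, uses linear algebra on the spaces $W_i$ and never constructs the overgroup.

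## 6 Conclusion

For permutation groups, ordering all weights by invariance essentially requires $2^m$ time under SETH. Under ETH, the exponent $j+\log^2N$ for finding the first $j$ vectors is optimal up to a constant factor. For arbitrary finite rational overgroups and fixed $j\ge2$, a gap remains between the excluded time $N^{o(\log N)}$ and the upper bound $N^{O(\log^3N)}$. It would close if Lemma 3 held with an absolute constant $L$, which we have not proved.

---

# Supplementary Material

## A Proofs

We use two elementary facts about permutation groups. The flat $W_M$ has the indicators of the $\mathcal G_M$-orbits on coordinates as a basis. Also, any permutation that fixes $w$ preserves each *fiber* $\{u:w_u=c\}$. The level of a set of coordinates means the level of its indicator.

### A.1 Proof of Lemma 1

Let $E_l=\sum_{|M|\ge l}W_M$, the span of all vectors of level at least $l$. Levels do not increase along an ordered basis, so $w_1,\dots,w_t\in E_{\ell(w_t)}$. Maximality gives $E_{\ell(w_t)+1}\subseteq\operatorname{span}(w_1,\dots,w_{t-1})$. Hence
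$$\ell(w_t)=\max\{l:\dim E_l\ge t\},$$
which does not depend on the basis.

Downward induction on $l$ gives $E_l=\sum_{|M|\ge l}\mathcal B_M$. When the scan reaches $\mathcal B_M$, the retained vectors therefore already span $E_{|M|+1}$. Every vector outside their span has level at most $|M|$, and every vector of $\mathcal B_M$ has level at least $|M|$. ∎

### A.2 Proof of Theorem 1

The problem $k$-Hitting Set asks for the minimum size $\tau$ of a subset of $[m]$ that meets every member of a family $\mathcal S$ of nonempty sets of size at most $k$. We use two known bounds.

- Under SETH, for each $\varepsilon>0$ there is a $k$ for which it has no $O((2-\varepsilon)^m)$ algorithm (Cygan et al., 2016).
- Under ETH, the case $k=2$ has no $2^{o(m)}$ algorithm (Impagliazzo et al., 2001).

We may assume that $\mathcal S$ is nonempty and that no member contains another. Write each member as an increasing word. Let $\mathcal P$ be the set of proper prefixes of these words, including the empty word $\epsilon$.

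Use coordinates $\mathcal P\times\{0,1\}$. For $a\in[m]$, let $T_a$ perform the following swaps for every $p\in\mathcal P$:

- if $pa\in\mathcal P$, swap $(p,c)$ with $(pa,c)$ for $c=0,1$;
- if $pa\in\mathcal S$, swap $(p,0)$ with $(p,1)$.

The conditions "$p$ ends in $a$", "$pa\in\mathcal P$" and "$pa\in\mathcal S$" are mutually exclusive, so these swaps are disjoint. Also give each $T_a$ two private extra coordinates to swap. The groups $\mathcal G_a=\{I,T_a\}$ are then distinct and have order two. For fixed $k\ge2$ we have $d=O(m^{k-1})$.

Let $s=(\epsilon,0)$ and $t=(\epsilon,1)$. On $\mathcal P\times\{0,1\}$, the swaps form two labeled trees rooted at $s$ and $t$, joined by one crossing edge for each member of $\mathcal S$.

Consider a path from $s$ to $t$ with labels in $M$, and let its first crossing edge correspond to $pa\in\mathcal S$. The path has used every edge from the root to $p$, so all letters of $pa$ lie in $M$. Conversely, any member of $\mathcal S$ contained in $M$ gives such a path. Thus
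$$
s,t\text{ lie in different }\mathcal G_M\text{-orbits}\iff [m]\setminus M\text{ is a hitting set}. \tag{2}
$$

Give the unit vectors $e_s,e_t$ different labels. By (2), the answer to task 2 is $m-\tau$.

By (2) again, $m-\tau$ is the highest level of a vector outside the hyperplane $\{w:w_s=w_t\}$. In an ordered basis, the first vector outside this hyperplane attains that level, because its predecessors span a subspace of the hyperplane. So task 1 also determines $\tau$.

The SETH bound follows because $d$ is polynomial in $m$. The ETH bound follows because $N=O(m)$ when $k=2$. ∎

### A.3 Proof of Theorem 2

Take a 3-CNF formula. By adding unused variables, assume that its variables are the entries of a $k\times k$ matrix $Z$ over $\mathbb F_2$. After removing repeated clauses, there are $O(k^6)$ clauses.

Let $Y=\mathbb F_2^k\times\mathbb F_2^k$, and put $F_Z=\{(x,Zx):x\in\mathbb F_2^k\}$. A *test* is a pair $(Q,v)$, where $Q$ is a proper subspace of $Y$ and $v\in Q$. A set $F\subseteq Y$ *passes* the test if $F\subseteq Q$ and $F+v=F$.

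**Step 1: Tests that force a matrix.** The *structure tests* are the pairs $(\ker\varphi,v)$ such that $\varphi$ is a nonzero linear form on $Y$, $\varphi(v)=0$, and $v=(x,y)$ has $x\ne0$.

We claim that a nonempty $F\subseteq Y$ passes at most $(2^k-1)^2$ structure tests, with equality exactly when $F=F_Z$ for some $Z$.

Let $\operatorname{Per}F=\{v:F+v=F\}$, and let $F^\perp$ be the space of forms vanishing on $F$. Write $\alpha=|\operatorname{Per}F|$ and $\beta=|F^\perp|$. Since $F$ is nonempty, every period is a difference of two of its elements. Hence $\operatorname{Per}F\subseteq\operatorname{span}F$, and so $\alpha\beta\le4^k$. The number of structure tests passed is at most
$$
(\alpha-1)(\beta-1)\le\big(\sqrt{\alpha\beta}-1\big)^2\le(2^k-1)^2 .
$$

Equality forces $\alpha=\beta=2^k$, and therefore $\operatorname{Per}F=\operatorname{span}F$. As $F$ is a nonempty union of cosets of $\operatorname{Per}F$, it equals this $k$-dimensional subspace. Equality also requires $x\ne0$ for every nonzero $(x,y)\in F$. Thus $F$ projects bijectively onto the first factor of $Y$, which means $F=F_Z$.

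Conversely, $F_Z$ passes one structure test for each nonzero $v\in F_Z$ and each nonzero $\varphi\in F_Z^\perp$. This proves the claim.

**Step 2: Tests that count satisfied clauses.** For $a\in[k]$ and $z\in\mathbb F_2^k$, define
$$Q_{a,z}=\{(x,y)\in Y:y_a=z\cdot x\}.$$
Then $F_Z\subseteq Q_{a,z}$ exactly when row $a$ of $Z$ equals $z$.

A clause involves at most three rows. For each assignment $(z_a)$ to these entire rows that satisfies the clause, include the *clause test* $(\bigcap_aQ_{a,z_a},0)$. There are at most $8^k$ tests per clause. The set $F_Z$ passes exactly one of them if $Z$ satisfies the clause, and none otherwise.

Let $R$ be one more than the total number of clause tests, counted with multiplicity. Form a list containing the clause tests and $R$ copies of each structure test. Its length is $m_0=2^{O(k)}$.

The set $F_Z$ passes $R(2^k-1)^2+\operatorname{sat}(Z)$ entries, where $\operatorname{sat}(Z)$ is the number of satisfied clauses. By Step 1, a nonempty set that is not of this form passes at most
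$$R\big((2^k-1)^2-1\big)+(R-1)<R(2^k-1)^2$$
entries.

**Step 3: Realizing tests by involutions.** Let $\Lambda$ consist of a disjoint copy $\{\bar u:u\in Y\}$ of $Y$, together with two private points for each list entry. The coordinates are $Y\sqcup\Lambda$. For an entry $(Q,v)$, take the permutation that

- sends $u$ to $u+v$ for $u\in Q$;
- swaps $u$ with $\bar u$ for $u\in Y\setminus Q$;
- swaps the entry's two private points and fixes all remaining points.

This is an involution. It preserves a set $F\subseteq Y$ exactly when $F$ passes $(Q,v)$.

Include also all $m_1=\binom{|\Lambda|}2$ transpositions of $\Lambda$. We obtain $m=m_0+m_1$ distinct groups of order two. The instance has $N=2^{\Theta(k)}$ and can be built in time $2^{O(k)}$.

**Step 4: The level $\ell_2$.** By passing to fibers, $\ell_2$ is the highest level of a nonempty proper set of coordinates.

A set that splits $\Lambda$ breaks at least $|\Lambda|-1>m_0$ transpositions, so its level is below $m_1$. Any other nonempty proper set is, after complementing if necessary, a nonempty subset of $Y$. Its level is $m_1$ plus the number of entries it passes. Therefore
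$$
\ell_2=m_1+R(2^k-1)^2+\max_Z\operatorname{sat}(Z). \tag{3}
$$

*Part (b).* By (3), an $N^{o(\log N)}$ algorithm for $\ell_2$ would decide 3-SAT on $k^2$ variables in time $2^{o(k^2)}$, contradicting ETH.

Now form the multigraph on the coordinates with an edge labeled $i$ for each pair swapped by the $i$th involution. A cut contains no edge labeled $i$ exactly when that involution preserves its sides. The minimum label cut therefore has size $m-\ell_2$. This graph has $d=2^{\Theta(k)}$ vertices and $m=2^{O(k)}$ labels, which gives the second assertion.

*Part (a).* Use the formula with no clauses. All $2^{k^2}$ sets $F_Z$ then have level $\ell_2$. The index sets $M_Z=M(\mathbf 1_{F_Z})$ are distinct, since the vectors $v$ in the tests passed by $F_Z$ are exactly its nonzero elements. They have equal size, so each is a proper subset of $[m]$.

For $M'\supsetneq M_Z$, the flat $W_{M'}$ consists of the constant vectors. Hence $\mathcal B_{M_Z}\ne0$, and each of its nonzero vectors has $M(w)=M_Z$. These subspaces are therefore distinct.

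Every vector of level at least $\ell_2$ is constant on $\Lambda$, since otherwise one of its fibers would split $\Lambda$. Such vectors do not span $\mathbb R^d$, so the MR construction completes level $\ell_2$ without stopping. It outputs all $2^{k^2}=N^{\Omega(\log N)}$ subspaces. ∎

### A.4 Proofs of Lemma 2 and Lemma 3

We use the following published facts.

**(F1)** Let $F(G)$ be the largest nilpotent normal subgroup of a finite group $G$. The *components* of $G$ are its subnormal quasisimple subgroups. Distinct components commute with each other and with $F(G)$, and conjugation permutes them. If $F^*(G)$ is the product of $F(G)$ and all components, then the centralizer of $F^*(G)$ in $G$ is the center of $F^*(G)$ (Aschbacher, 2000, §31).

**(F2)** Suppose a finite quasisimple group $E$ has a faithful irreducible complex representation of degree $e$, and $E$ is not an alternating group $A_n$ with $n\ge7$. Then $\log|\operatorname{Aut}E|=O(\log^2e)$.

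This is a consequence of the classification of finite simple groups. The simple quotient $\bar E=E/Z(E)$ is generated by two elements (Aschbacher and Guralnick, 1984), so $|\operatorname{Aut}E|\le|\operatorname{Aut}\bar E|\le|\bar E|^2$. For Lie type of rank $r$ over $\mathbb F_q$, we have $\log|\bar E|=O(r^2\log q)$ and $\log e=\Omega(r\log q)$ (Landazuri and Seitz, 1974). For the double cover of $A_n$, we have $\log e=\Omega(n)$ (Schur, 1911). Only finitely many other groups remain.

**(F3)** For $n\ge7$, a nontrivial irreducible representation of $A_n$ has degree $e\ge n-1$. It is a constituent of the restriction of a Specht module $S^\lambda$ with $\dim S^\lambda\le2e$. One may choose $\lambda$ so that its first row is at least as long as its first column. The dimension of $S^\lambda$ is the number of standard tableaux of shape $\lambda$. Finally, $S^\lambda$ is a summand of a permutation module of dimension $n!/\prod_a\lambda_a!$ (James and Kerber, 1981).

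**Proof of Lemma 2.**

*Step 1: Reduction to primitive groups.* Every representation is a direct sum of irreducible ones, and each of those is induced from a primitive representation of a subgroup. So $\mathbb C^d$ is a direct sum of at most $d$ blocks permuted by the group, and the stabilizer of each block acts irreducibly and primitively on it.

It suffices to find, in one block from each orbit of blocks, a line with at most $\exp(O(\log^2(2d)))$ images under the block's stabilizer. These images span the block by irreducibility. Taking images under the whole group then proves the lemma, at the cost of a factor $d$.

We may thus assume that $G\le\mathrm{GL}_d(\mathbb C)$ is irreducible and primitive, with $d\ge2$. By Clifford's theorem, each normal subgroup acts as a sum of copies of one irreducible representation. In particular, every abelian normal subgroup lies in the subgroup $C$ of scalar matrices in $G$.

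*Step 2: The nilpotent part.* Write $F=F(G)$, with lower central series $\gamma_i$. Suppose $F$ had class $c\ge3$. Then $[\gamma_{c-1},\gamma_{c-1}]\le\gamma_{2c-2}=1$, so $\gamma_{c-1}$ would be abelian and normal in $G$, hence scalar. This would force $\gamma_c=1$, a contradiction. Thus $[F,F]\le Z(F)=C$.

Every $f\in F\setminus C$ is therefore conjugate to $\zeta f$ for some scalar $\zeta\ne1$, and so has trace zero. Coset representatives $f_a$ of $C$ in $F$ satisfy $\operatorname{tr}(f_a^{-1}f_b)=0$ for $a\ne b$, while $\operatorname{tr}(f_a^{-1}f_a)=d$. They are linearly independent, which gives $|F:C|\le d^2$.

It follows that $F$ is generated by $C$ and at most $2\log_2d$ further elements. Each has at most $d^3$ conjugates in $G$, because a coset of $C$ contains at most $d$ matrices with a given determinant. The centralizer of $F$ thus has index at most $d^{6\log_2d}$.

*Step 3: The components.* Let $E_1,\dots,E_s$ be the components. Their product is normal, so it acts as a sum of copies of an irreducible module $V_1\otimes\dots\otimes V_s$. Each $V_i$ is faithful and irreducible for $E_i$. With $e_i=\dim V_i\ge2$, we have $\prod_ie_i\le d$, and hence
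$$
s\le\log_2d,\qquad \sum_i\log^2e_i\le\log^2d. \tag{4}
$$

Call a component *alternating* if it is isomorphic to $A_n$ with $n\ge7$. Let $A$ be the product of the alternating components. Let $G_1$ consist of the elements of $G$ that centralize $F$ and all other components, and that act on each alternating component by an inner automorphism.

Since $\operatorname{Aut}A_n=S_n$ for $n\ge7$, Step 2, (F2) and (4) give
$$
|G:G_1|\le d^{6\log_2d}\,s!\,2^s\prod_{E_i\text{ not alternating}}|\operatorname{Aut}E_i|=\exp(O(\log^2d)).
$$
For each $g\in G_1$ there is an $a\in A$ such that $ga^{-1}$ centralizes $F^*(G)$. By (F1) and Step 1, $ga^{-1}\in C$. Therefore $|G:AC|\le\exp(O(\log^2d))$.

*Step 4: The alternating components.* Let $E_i\cong A_n$ be alternating. Choose $\lambda$ for $V_i$ as in (F3), and put $k=n-\lambda_1$. Then $V_i$ is a quotient of a permutation module of dimension at most $n^k$. Some basis vector has a nonzero image $x_i\in V_i$, and the $E_i$-orbit of $x_i$ has at most $n^k$ elements.

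To bound $k$, let $T$ be the number of nonempty antidiagonals in the diagram of $\lambda$. Filling successive antidiagonals, in any order within each, produces a standard tableau. Since $c!\ge2^{c-1}$, we get $\dim S^\lambda\ge2^{n-T}$.

Choose a cell $(a,b)$ with $T=a+b-1$. If $a=1$ or $b=1$, then $T\le\lambda_1$. Otherwise $T\le ab/2+1\le n/2+1$. In both cases $n-T\ge k/2-1$, so $k=O(\log e_i)$. As $n\le e_i+1$, the orbit of $x_i$ has size $\exp(O(\log^2e_i))$.

For the other components, choose any nonzero $x_i\in V_i$. By (4), the line through $x_1\otimes\dots\otimes x_s$ has $\exp(O(\log^2d))$ images under $AC$. (If $s=0$, take any line.) Multiplying by $|G:AC|$ bounds its orbit under $G$. ∎

**Proof of Lemma 3.** Write $r=\dim W$ and $\delta_i=\delta_i(W)$.

*Permutation groups.* The flat $W$ has a basis of $r$ orbit indicators, and at least $r/2$ of them lie outside $U$. An indicator breaks $\mathcal G_i$ exactly when adding $\mathcal G_i$ merges its orbit with another. The number of orbits falls by $r\delta_i$, so at most $2r\delta_i$ indicators break $\mathcal G_i$. Averaging over the indicators outside $U$ gives (1) with $L=4$.

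*General finite overgroups.* Let $b$ be the minimum of the left side of (1) over $W\setminus U$. We may assume $b>0$. Put $\varepsilon=b/|S|$.

Complexify all spaces. Each complex vector of $W\setminus U$ still breaks at least $b$ groups in $S$. Indeed, its real or imaginary part lies outside $U$, and that part is fixed by every group that fixes the vector.

Let $X$ be the set of lines given by Lemma 2 for the overgroup. Write $W=W_M$. Draw $i_1,i_2,\dots$ independently and uniformly from $S$, and set
$$
H_t=\mathcal G_{M\cup\{i_1,\dots,i_t\}},\qquad P_t=\frac1{|H_t|}\sum_{h\in H_t}h .
$$
The Reynolds operator $P_t$ projects onto $W^t=W\cap W_{i_1}\cap\dots\cap W_{i_t}$. It satisfies $P_{t+1}P_t=P_tP_{t+1}=P_{t+1}$.

Call a line *live at time $t$* if it equals $P_t\xi$ for some $\xi\in X$ and is not contained in $P_tU$. Let $\Phi_t$ be the number of distinct live lines. We claim that
$$
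\mathbb E[\Phi_{t+1}\mid i_1,\dots,i_t]\le(1-\varepsilon/2)\,\Phi_t. \tag{5}
$$

If $P_t\xi\subseteq P_tU$, then $P_{t+1}\xi\subseteq P_{t+1}U$. So every line live at time $t+1$ is the image under $P_{t+1}$ of a line live at time $t$.

Suppose a live line $P_{t+1}\xi$ has only one live preimage, which must be $P_t\xi$. For every $h\in H_{t+1}$, we have $h\xi\in X$ and $P_{t+1}(P_th\xi)=P_{t+1}\xi$. Thus $P_th\xi$ is a live preimage, and it equals $P_t\xi$. For $x\in\xi$ it follows that
$$
P_{t+1}x=P_tP_{t+1}x=\frac1{|H_{t+1}|}\sum_{h\in H_{t+1}}P_thx\ \in\ P_t\xi .
$$
Hence $P_t\xi=P_{t+1}\xi\subseteq W_{i_{t+1}}$.

Let $a$ be the number of lines live at time $t$ that lie in $W_{i_{t+1}}$. We have shown that at most $a$ lines live at time $t+1$ have a single live preimage. The others have at least two, so $\Phi_{t+1}\le(\Phi_t+a)/2$.

A line live at time $t$ lies in $W$. It does not lie in $U$, since it is fixed by $P_t$ and would then lie in $P_tU$. It therefore lies in $W_{i_{t+1}}$ with probability at most $1-\varepsilon$. The conditional expectation of $a$ is at most $(1-\varepsilon)\Phi_t$, which proves (5).

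Now take
$$T=\lceil(2/\varepsilon)\ln(4|X|)\rceil\le(3/\varepsilon)\ln(4|X|).$$
By (5) and Markov's inequality, $\Phi_T=0$ with probability at least $3/4$. Since $X$ spans $\mathbb C^d$, this event implies $W^T=P_TU$, and so $\dim W^T\le r/2$. Codimension in $W$ is subadditive under intersection. Therefore
$$
\frac{3r}8\le\mathbb E\,[r-\dim W^T]\le\frac{Tr}{|S|}\sum_{i\in S}\delta_i\le\frac{3r\ln(4|X|)}b\sum_{i\in S}\delta_i .
$$
This is (1) with $L=8\ln(4|X|)=O(\log^2(2d))$. ∎

### A.5 Proof of Theorem 3

It suffices to solve the following problem $j$ times: given a subspace $U$ with $\dim U<j\le d$, find a vector of maximum level outside $U$. Let $L$ be the bound in Lemma 3.

**Step 1: One trial.** Start with $W=\mathbb R^d$. While $\dim W\ge2j$, do the following.

1. Compute $J=\{i:\delta_i(W)>0\}$ and $S=\{i\in J:\delta_i(W)\le1/(2L)\}$. If $J$ is empty, stop.
2. If $S$ is empty, choose $i$ uniformly from $J$. Otherwise, choose $i$ uniformly from $J$ with probability $1/N$, and uniformly from $S$ with the remaining probability.
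3. Replace $W$ by $W\cap W_i$.

The dimension falls in each iteration, so a trial takes polynomial time.

**Step 2: Success probability.** Fix an optimal vector $w^*\notin U$, and put $W^*=W_{M(w^*)}$. Call an index *good* if it lies in $M(w^*)$, and *bad* otherwise. A trial *succeeds* if it visits $W^*$, or if it ends at a flat of dimension below $2j$ that contains $W^*$.

Let $\kappa=4L\ln N$, and note that $\kappa\ge2L$. We show by induction on $r$ that a trial at a flat $W\supseteq W^*$ of dimension $r$ succeeds with probability at least
$$
q(r)=(1-1/N)^r\,r^{-\kappa}.
$$

This is immediate if $W=W^*$ or $r<2j$. Otherwise $J$ contains a good index. Write $\delta_i=\delta_i(W)$. Choosing a good $i\in J$ leads to a flat that contains $W^*$ and has dimension $r(1-\delta_i)\le r-1$. By induction, success then has probability at least
$$
q\big(r(1-\delta_i)\big)\ge\frac{q(r)\,e^{\kappa\delta_i}}{1-1/N}. \tag{6}
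$$

*Case 1: some good index lies in $J\setminus S$.* It is chosen with probability at least $N^{-2}$, and it has $e^{\kappa\delta_i}\ge N^2$. So (6) gives the claim.

*Case 2: every index in $J\setminus S$ is bad.* Then $S$ is nonempty. Let $b$ be the number of bad indices in $S$. Vectors in $W$ break no group outside $J$, so $w^*$ breaks exactly $|J\setminus S|+b$ groups. By Lemma 3, some vector of $W\setminus U$ breaks at most $|J\setminus S|+L\sum_{i\in S}\delta_i$ groups. Optimality of $w^*$ gives
$$
b\le L\sum_{i\in S}\delta_i\le\frac b2+L\sum_{i\in S\text{ good}}\delta_i .
$$
Thus $\sum_{i\in S\text{ good}}\delta_i\ge b/(2L)$. By (6), the success probability is at least
$$
\frac{q(r)}{|S|}\sum_{i\in S\text{ good}}(1+\kappa\delta_i)\ge\frac{q(r)}{|S|}\Big(|S|-b+\frac{\kappa b}{2L}\Big)\ge q(r).
$$

This completes the induction. Since $d\le N-1$, a trial succeeds with probability at least $q(d)\ge e^{-1}N^{-4L\ln d}$.

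**Step 3: Extracting a vector.** From each visited flat not contained in $U$, record a basis vector outside $U$. Every vector of $W^*\setminus U$ is optimal, so this handles trials that visit $W^*$. If the last flat $W$ has dimension below $2j$, search it as follows.

- *General groups.* Every flat inside $W$ is the intersection of $W$ with fewer than $2j$ of the spaces $W_i$. Enumerate these intersections, of which there are at most $(m+1)^{2j}$. Record a vector outside $U$ from each one that has such a vector.
- *Permutation groups.* The flat $W$ is spanned by fewer than $2j$ orbit indicators. Record the indicators of all unions of these orbits that lie outside $U$, of which there are fewer than $4^j$. If $w^*\in W$, its fibers are such unions. Their indicators span a space containing $w^*$, so one of them lies outside $U$. That indicator has level at least $\ell(w^*)$.

A successful trial therefore records an optimal vector. Run $\lceil\ln(3j)/q(d)\rceil$ trials and keep a recorded vector of highest level. The failure probability is at most $1/(3j)$, so all $j$ rounds succeed with probability at least $2/3$.

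Each recorded vector is an indicator or is computed from a linear system in the input matrices, so bit lengths remain polynomial. Substituting $L=4$ gives (a), and substituting $L=O(\log^2(2d))$ gives (b). ∎
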